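# Below $\epsilon^{-3}$: Riemannian Stochastic Proximal Gradient Methods on a Fixed Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced methods find an $\epsilon$-stationary point of a nonsmooth composite problem on the Stiefel manifold with $O(\epsilon^{-3})$ incremental first-order oracle (IFO) calls in the online case, and with $O(n+\sqrt n\,\epsilon^{-2})$ calls in the finite-sum case. These rates match Euclidean lower bounds and are usually described as optimal. We show that both can be improved by a polynomial factor on every Stiefel manifold, without additional assumptions. If the manifold has dimension $D\ge4$, our method R-ProxTree uses $\tilde O(\epsilon^{-3+13/(D+9)})$ calls in the online case and $\tilde O\big((\sqrt n\,\epsilon^{-2})^{1-4/(D+8)}\big)$ calls in the finite-sum case. We also prove that every randomized method needs $\Omega(\epsilon^{-3+13/(D+2)})$ calls in the online case. The optimal online exponent is therefore $3-13/D+O(D^{-2})$. For $D\le4$ we show that it is exactly $2$.

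**Keywords:** Riemannian Optimization, Variance Reduction, Manifold Proximal Gradient Method, IFO Complexity, Lower Bounds

## 1. Introduction

Let $\mathcal M=\mathrm{St}(d,r)=\{X\in\mathbb R^{d\times r}:X^\top X=I_r\}$, and let $D=dr-r(r+1)/2\ge1$ be its dimension. The problem studied here is
$$\min_{X\in\mathcal M}\ F(X):=f(X)+h(X).\tag{1}$$
The regularizer $h$ is known and convex, and may be nonsmooth. The smooth loss $f$ is accessible through samples, in one of two ways:

- **Online case:** $f(X)=\mathbb E_\pi[f(X;\pi)]$.
- **Finite-sum case:** $f(X)=\frac1n\sum_{i=1}^nf_i(X)$, so that $\pi$ is a uniformly random index.

The standard example is online sparse PCA, where $f(X;Z)=\|Z-XX^\top Z\|^2$ for a data vector $Z$, and $h(X)=\mu\|X\|_1$.

The main theorem of Wang, Ma and Xue (2022) bounds the IFO complexity of their algorithm R-ProxSPB by $O(\epsilon^{-3})$ in the online case and by $O(n+\sqrt n\,\epsilon^{-2})$ in the finite-sum case. We ask whether these are the right rates on a given manifold $\mathcal M$.

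### 1.1 Related Works

R-ProxSPB combines the manifold proximal gradient step (ManPG) of Chen et al. (2020) with a SPIDER-type estimator (Fang et al., 2018). Later methods have cheaper iterations and the same IFO rates. Deng et al. (2025) and Xu et al. (2026) obtain $O(\epsilon^{-3})$ with single-loop algorithms. Zhang (2026) obtains $O(n+\sqrt n\,\epsilon^{-2})$ with inexact subproblem solutions. The matching Euclidean lower bounds (Fang et al., 2018; Arjevani et al., 2023; Peng et al., 2026) let the dimension grow as $\epsilon\to0$, so they do not apply to a fixed manifold.

For smooth functions with an *exact* oracle, a compact domain of fixed dimension is known to help. Vavasis (1993) starts gradient descent from the best point of a net. Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) confine the descent path to a region that it cannot leave. The closest work of this kind is arXiv:2612.42959, whose randomized algorithms on the cube pay only about the square root of the size of a net. That saving goes back to the local search method of Aldous (1983), and we use it too.

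Our estimator draws on multilevel Monte Carlo (Heinrich, 2001), nested variance reduction (Zhou et al., 2018) and cover trees (Beygelzimer et al., 2006). Our lower bound hides a path in a thin tube, as in Hirsch et al. (1989) and Vavasis (1993). It makes each stage of the path statistically expensive, in the spirit of Arjevani et al. (2023) and Peng et al. (2026).

| Result | Finite-sum | Online |
|---|---|---|
| R-ProxSPB (Wang et al., 2022) | $O(n+\sqrt n\,\epsilon^{-2})$ | $O(\epsilon^{-3})$ |
| Deng et al. (2025); Xu et al. (2026) | $O(\epsilon^{-3})$ | $O(\epsilon^{-3})$ |
| Zhang (2026) | $O(n+\sqrt n\,\epsilon^{-2})$ | N/A |
| **R-ProxTree** (Theorem 7) | $\tilde O\big((\sqrt n\,\epsilon^{-2})^{1-\frac4{D+8}}\big)$ | $\tilde O\big(\epsilon^{-3+\frac{13}{D+9}}\big)$ |
| **Lower bound** (Theorem 9) | N/A | $\Omega\big(\epsilon^{-3+\frac{13}{D+2}}\big)$ |

*Table 1: IFO complexity for (1) when $D\ge4$. Each cited work uses its own first-order stationarity measure; we use that of Wang et al. (2022).*

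### 1.2 Our Contributions

(i) We give an algorithm that improves both rates of R-ProxSPB on every Stiefel manifold. Its guarantee holds with high probability, and it needs neither vector transport nor a Hessian bound for each sample.

(ii) We prove an online lower bound on every Stiefel manifold, for all randomized algorithms. It holds even when $h=0$ and every sample has bounded gradient and Hessian.

(iii) The two results place the optimal online exponent $\alpha^*$ in the interval
$$\max\Big\{2,\ 3-\frac{13}{D+2}\Big\}\ \le\ \alpha^*\ \le\ \max\Big\{2,\ 3-\frac{13}{D+9}\Big\}.\tag{2}$$

**Remark 1.** These results concern IFO complexity only. The method uses a net of $\mathcal M$, stores its estimates, and may solve more convex subproblems than R-ProxSPB. The gain in the exponent shrinks as $D$ grows, and (2) shows that this is unavoidable in the online case.

**Organization.** Section 2 fixes the setting. Section 3 presents the algorithm, Section 4 states the lower bounds, and Section 5 concludes. All proofs are in the appendices.

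## 2. Preliminaries

Matrices carry the Frobenius norm, and $\mathrm T_X\mathcal M$ is the tangent space at $X$. A set is *$u$-separated* if its points are pairwise more than $u$ apart.

**Assumption 2.** The retraction satisfies $\|\mathrm{Retr}_X(\zeta)-X\|\le M_1\|\zeta\|$ and $\|\mathrm{Retr}_X(\zeta)-X-\zeta\|\le M_2\|\zeta\|^2$.

**Assumption 3.** Each $f(\cdot;\pi)$ is continuously differentiable. For $X,Y$ in the convex hull of $\mathcal M$, we have $\mathbb E\nabla f(X;\pi)=\nabla f(X)$ and
$$\mathbb E\|\nabla f(X;\pi)\|^2\le G^2,\qquad \mathbb E\|\nabla f(X;\pi)-\nabla f(Y;\pi)\|^2\le L^2\|X-Y\|^2.$$

**Assumption 4.** The function $h$ is convex and $L_h$-Lipschitz on $\mathbb R^{d\times r}$.

Assumption 2 holds on compact submanifolds (Boumal et al., 2019). Assumption 3 follows from the per-sample bounds imposed by Wang et al. (2022). Assumption 4 is their condition on $h$, which their proofs also apply off the manifold. We take $L,G,M_1\ge1$.

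**Definition 5 (IFO).** One call takes a point $X$ and a sample index $i$, and returns $f(X;\pi_i)$ and $\nabla f(X;\pi_i)$. In the online case the $\pi_i$ are i.i.d. An index may be used more than once.

Fix any $\gamma>0$. The ManPG direction associated with a matrix $V$ is
$$\zeta(X,V):=\operatorname*{argmin}_{\zeta\in\mathrm T_X\mathcal M}\ \langle V,\zeta\rangle+\frac1{2\gamma}\|\zeta\|^2+h(X+\zeta).\tag{3}$$

**Definition 6 (Wang et al., 2022).** Let $\mathcal G(X)=\big(X-\mathrm{Retr}_X(\zeta(X,\nabla f(X)))\big)/\gamma$. A point $X\in\mathcal M$ is *$\epsilon$-stationary* if $\|\mathcal G(X)\|\le\epsilon$.

Throughout, $\epsilon,\beta\in(0,1/2]$, where $\beta$ is the failure probability. The notation $\tilde O$ hides a fixed polynomial in
$$r,\ L,\ G,\ L_h,\ M_1,\ M_2,\ 1/\gamma,\ \log(1/\epsilon),\ \log(1/\beta).$$
In particular, it hides no factor exponential in $D$.

## 3. A Riemannian Proximal Gradient Method with Stored Estimates

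### 3.1 The Main Framework

We write $\ell_X(Y)=f(X)+\langle\nabla f(X),Y-X\rangle$ and set
$$m=\max\{D,4\},\qquad A_0=5^5r^2,\qquad A=2\sqrt r\,A_0^2(M_1+2),$$
$$\bar L=LM_1^2+(G+L_h)(M_2+1),\qquad \epsilon'=\frac\epsilon{2M_1},\qquad \lambda=\epsilon'\min\Big\{\gamma,\frac1{4\bar L}\Big\}.$$
One free parameter $\nu\in[\sqrt\epsilon,1]$ determines
$$s=A\nu,\qquad\delta=\bar Ls^2,\qquad T=\Big\lceil\frac{22\delta}{\lambda\epsilon'}\Big\rceil,\qquad N=\lceil\nu^{-m/2}\rceil.$$
Note that $\lambda\le s\le A$. Fix a maximal $s$-separated set $\mathcal N\subset\mathcal M$ containing the initial point $X_0$. Every point of $\mathcal M$ is within $s$ of $\mathcal N$.

The basic routine takes ManPG steps of fixed length. Its gradient estimates are defined in the next two subsections.

> **Algorithm 1: Descend$(X)$**
>
> Repeat the following $T$ times, then return $X$.
> 1. Obtain an estimate $V$ of $\nabla f(X)$, and compute $\zeta=\zeta(X,V)$.
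> 2. If $\|\zeta\|\le\gamma\epsilon'$, terminate the whole method with output $X$.
> 3. Set $X\leftarrow\mathrm{Retr}_X(\lambda\zeta/\|\zeta\|)$.

### 3.2 The Tree Estimator

SPIDER discards its estimate at each restart. On a compact manifold, however, a long path must return close to points it has already visited. We therefore keep all estimates and correct them from a nearby stored point.

A *tree* has a resolution $\rho>0$ and tolerances $\tau_0,\dots,\tau_J$. Here $J\ge0$ is the least integer with $2^J\rho\ge2\sqrt r$, and we put $u_j=2^{J-j}\rho$. The tree stores points $Z$, called *anchors*, each with a level and an affine model $\hat\ell_Z$.

The root $X_0$ has level $0$. Its model is $\langle\hat g,\cdot-X_0\rangle$, where $\hat g$ estimates $\nabla f(X_0)$ within $\tau_0$. A query at $X\in\mathcal M$ is handled as follows.

1. Find the largest $j\le J$ for which some anchor $Y$ of level at most $j$ satisfies $\|X-Y\|\le u_j$. If $j=J$, return $\hat\ell_Y$.
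2. Otherwise store $X$ as an anchor of level $i=j+1$ with parent $Y$. From fresh samples, compute an estimate $(\hat e,\hat g)$, within $\tau_i$, of the mean of
$$\Big(\frac{f(X;\pi)-f(Y;\pi)-\langle\nabla f(Y;\pi),X-Y\rangle}{u_i},\ \ \nabla f(X;\pi)-\nabla f(Y;\pi)\Big).\tag{4}$$
3. Store and return $\hat\ell_X=\hat\ell_Y+u_i\hat e+\langle\hat g,\cdot-X\rangle$.

Means are estimated by the median-of-means rule of Lemma 11. In the finite-sum case they are computed exactly whenever that is cheaper.

### 3.3 R-ProxTree

The method maintains two trees.

- The *gradient tree* has $\rho=\epsilon'/(8L)$ and $\tau_j=\epsilon'/(8(J+1))$. In Algorithm 1, $V$ is the gradient of the model it returns at $X$.
- The *value tree* has $\rho=s$ and $\tau_j=\delta/(3(J+1)u_j)$. It is queried only at points of $\mathcal N$.

To *evaluate* $Z\in\mathcal N$, we query the value tree and solve the convex problem
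$$v(Z):=\min\{(\hat\ell_Z+h)(Z+\zeta):\ \zeta\in\mathrm T_Z\mathcal M,\ \|\zeta\|\le s\}.\tag{5}$$
We write $Z^+=\mathrm{Retr}_Z(\zeta)$ for a minimizer $\zeta$. Two points of $\mathcal N$ are *neighbors* if their distance is at most $(M_1+2)s$.

> **Algorithm 2: R-ProxTree**
> 1. Evaluate $N$ independent uniform points of $\mathcal N$. Let $Z_1$ have the least value, and put $\theta=v(Z_1)$.
> 2. Let $Y=\mathrm{Descend}(Z_1^+)$. Choose $Z_2\in\mathcal N$ within $s$ of $Y$.
> 3. By breadth-first search, find the connected component $\mathcal C$ of $Z_2$ in the neighbor graph on $\{Z_2\}\cup\{Z:v(Z)<\theta-2\delta\}$.
> 4. Let $Z_3$ minimize $v$ over $\mathcal C$, and run $\mathrm{Descend}(Z_3^+)$.

The method declares failure if Step 4 returns, or if more than $H:=N+1+\nu^{-m/2}\log(2/\beta)$ distinct points would be evaluated. Each mean is estimated with failure probability $\beta/(2(H+2T+2))$.

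**Theorem 7.** *Under Assumptions 2–4, R-ProxTree outputs an $\epsilon$-stationary point of (1) with probability at least $1-\beta$. With $m=\max\{D,4\}$, its IFO complexity is as follows.*

*(i) In the online case, let $\nu^2=\epsilon^{4(3m-4)/(m^2+7m-12)}$. The complexity is $\tilde O(\epsilon^{-\alpha_m})$, where*
$$\alpha_m=3-\frac{13m-20}{m^2+7m-12}\ \le\ 3-\frac{13}{m+9}.$$

*(ii) In the finite-sum case, let $\nu^2=(\sqrt n\,\epsilon^{-2})^{-4/(m+8)}$ if $n\le\epsilon^{-2}$, and choose $\nu$ as in (i) otherwise. The complexity is*
$$\tilde O\Big((\sqrt n\,\epsilon^{-2})^{1-\frac4{m+8}}\Big).$$

**Remark 8.** We always have $\|\mathcal G\|\le2\sqrt r/\gamma$. Taking $\beta\le\gamma\epsilon/(2\sqrt r)$, and returning $X_0$ on failure, gives $\mathbb E\|\mathcal G\|\le2\epsilon$. The same rates therefore hold for the criterion in expectation used for R-ProxSPB. For $D\le4$ they read $\tilde O(\epsilon^{-2})$ and $\tilde O(n^{1/3}\epsilon^{-4/3})$.

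## 4. Lower Bounds

**Theorem 9.** *Fix $\mathcal M$, the retraction and $\gamma$. There are $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Consider the online instances with $h=0$ whose samples are $C^\infty$, with gradient norm and Hessian operator norm at most $1$. Suppose that, on each of them, a randomized algorithm makes at most $Q$ IFO calls and returns an $\epsilon$-stationary point with probability at least $2/3$. Then*
$$Q\ \ge\ c\max\big\{\epsilon^{-2},\ \epsilon^{-3+13/(D+2)}\big\}.$$

**Remark 10.** The two ends of (2) differ by at most $91/((D+2)(D+9))$. For $D=100$, for example, $2.872\le\alpha^*\le2.881$.

Informally, the constant $13$ arises as $12+1$. About $\epsilon^{-3}$ calls suffice for local search on a net of $\epsilon^{-6}$ points. Such a net has mesh $\epsilon^{6/D}$, which leaves an objective gap of $\epsilon^{12/D}$. The remaining path has length about $1/\epsilon$, so it must revisit old regions at scales above $\epsilon^{1/D}$. Reusing estimates then saves another factor $\epsilon^{1/D}$.

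## 5. Conclusion

On every Stiefel manifold, the IFO rates of R-ProxSPB can be improved by a polynomial factor. In the online case we have determined the optimal exponent exactly for $D\le4$, and up to $O(D^{-2})$ in general. The exact exponent for $D\ge5$ remains open, as does the tightness of the finite-sum bound.

## Appendix A. Auxiliary Lemmas

**Lemma 11 (median of means; Nemirovski and Yudin, 1983).** *If a random vector has second moment at most $\Sigma^2$, then $O((1+\Sigma^2/\tau^2)\log(2/\beta'))$ independent copies suffice to estimate its mean within $\tau$ with probability at least $1-\beta'$.*

*Proof.* Form $O(\log(2/\beta'))$ batches of size $\lceil36\Sigma^2/\tau^2\rceil$. By Chebyshev's and Hoeffding's inequalities, with the stated probability a strict majority of the batch means lie within $\tau/3$ of the mean. Return a batch mean that is within $2\tau/3$ of a strict majority of them. ∎

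**Lemma 12 (Milnor, 1963).** *Every compact smooth manifold carries a smooth function with finitely many critical points, near each of which it equals a constant plus $\sum_i\pm x_i^2$ in suitable smooth coordinates.*

We also use the chain rule for relative entropy, and Pinsker's inequality $|P(\mathcal E)-P'(\mathcal E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$. The relative entropy of a fair sign with respect to a sign of mean $\mu\in[0,1/2]$ is $-\frac12\log(1-\mu^2)\le\mu^2$.

## Appendix B. Necessary Lemmas for Proving Theorem 7

The method uses only differences of function values, so we normalize $f(X_0)=0$.

**Lemma 13.** *Let $X,Y\in\mathcal M$.*

*(a) If $0<u\le R$, a $u$-separated subset of $\mathcal M$ within distance $R$ of $X$ has at most $(A_0R/u)^m$ points.*

*(b) For $\zeta\in\mathrm T_X\mathcal M$, we have $F(\mathrm{Retr}_X(\zeta))\le(\ell_X+h)(X+\zeta)+\bar L\|\zeta\|^2$.*

*(c) If $\zeta$ is the projection of $Y-X$ onto $\mathrm T_X\mathcal M$, then $(\ell_X+h)(X+\zeta)\le F(Y)+\bar L\|Y-X\|^2$.*

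*Proof.* The normal component of a matrix $U$ at $X$ is $X\,\mathrm{sym}(X^\top U)$, where sym denotes the symmetric part. For $Y,Y'\in\mathcal M$ we have $\mathrm{sym}((Y+Y')^\top(Y-Y'))=0$. Hence the normal component of $Y-Y'$ at $X$ has norm at most
$$\big\|X-\tfrac12(Y+Y')\big\|\,\|Y-Y'\|.\tag{6}$$

(a) Suppose $R\le1/2$. By (6), projection onto $\mathrm T_X\mathcal M$ shrinks distances within the set by a factor of at most $2$. Comparing volumes bounds its size by $(1+4R/u)^D$, for any $u>0$. For $u\le R$ this is at most $(5R/u)^D$.

Suppose $R>1/2$. Comparing volumes in $\mathbb R^{d\times r}$, we can cover $\mathcal M$ by $(1+4\sqrt r)^{dr}$ balls of radius $1/2$ centered on $\mathcal M$. Since $dr\le4D$, this number is at most $(5^4r^2)^D$. Each ball holds at most $(1+2/u)^D\le(5R/u)^D$ points of the set.

(b), (c) The function $\ell_X+h$ is $(G+L_h)$-Lipschitz, and $|f(Y)-\ell_X(Y)|\le\frac L2\|Y-X\|^2$. Part (b) follows from Assumption 2. Part (c) follows from $\|Y-X-\zeta\|\le\frac12\|Y-X\|^2$, which is (6) with $Y'=X$. ∎

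**Lemma 14.** *In either tree, the anchors of level $j$ are $u_j$-separated. There are at most $(A/u_j)^m$ of them, and each costs $\tilde O(1+u_j^2/\tau_j^2)$ calls. If all mean estimates meet their tolerances, then every anchor $Z$ satisfies*
$$\|\nabla\hat\ell_Z-\nabla f(Z)\|\le\sum_j\tau_j,\qquad|\hat\ell_Z(Y)-\ell_Z(Y)|\le3\sum_ju_j\tau_j\quad\text{for }\|Y-Z\|\le\rho.$$

*Proof.* Separation follows from the maximal choice of $j$ in the query rule. The count follows from Lemma 13(a), because $\mathcal M$ has diameter at most $2\sqrt r$ and $u_j\le A$.

An anchor of level $i\ge1$ is within $2u_i$ of its parent. By Assumption 3, Taylor's formula and Minkowski's inequality, each of the two blocks in (4) has second moment at most $4L^2u_i^2$. At the root, the second moment is at most $G^2\le G^2u_0^2$. Lemma 11 now gives the cost. Its logarithmic factor is absorbed because $\nu^{-m/2}\le\epsilon^{-3}$ for the choices in Theorem 7.

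With exact means, the update would give $\hat\ell_X=\ell_X$ by induction. So the error of $\hat\ell_Z$ is a sum of contributions from $Z$ and its ancestors, whose levels are distinct. This gives the gradient bound. If $\|Y-Z\|\le\rho$, the member of this chain with level $i$ is within $\rho+\sum_{j>i}2u_j\le2u_i$ of $Y$. Its contribution at $Y$ is therefore at most $3u_i\tau_i$. ∎

**Lemma 15.** *Suppose $\|V-\nabla f(X)\|\le\epsilon'/4$ in an iteration of Descend. If the iteration terminates, then $X$ is $\epsilon$-stationary. Otherwise $X$ moves by at most $M_1\lambda$, and $F$ decreases by at least $\lambda\epsilon'/2$.*

*Proof.* Let $\xi=\zeta(X,\nabla f(X))$. Proximal maps are nonexpansive, so $\|\xi-\zeta\|\le\gamma\epsilon'/4$. At termination,
$$\|\mathcal G(X)\|\le M_1\|\xi\|/\gamma\le\tfrac54M_1\epsilon'\le\epsilon.$$

Otherwise $\|\zeta\|>\gamma\epsilon'\ge\lambda$. Strong convexity in (3) gives
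$$\langle V,\zeta\rangle+h(X+\zeta)-h(X)\le-\|\zeta\|^2/\gamma.$$
By convexity of $h$ and Lemma 13(b), the change in $F$ is at most
$$-\lambda\|\zeta\|/\gamma+\lambda\epsilon'/4+\bar L\lambda^2\le-\lambda\epsilon'/2.$$
The bound on the displacement is Assumption 2. ∎

## Appendix C. Proof of Theorem 7

Let $v^*(Z)$ be the value of (5) with $\ell_Z$ in place of $\hat\ell_Z$. This is a deterministic function on $\mathcal N$. We work on the intersection of two events, each of probability at least $1-\beta/2$.

- All mean estimates meet their tolerances. There are at most $H+2T+2$ of them, each computed from fresh samples, so a union bound applies.
- At most $|\mathcal N|\log(2/\beta)/N$ net points have $v^*$ strictly below its minimum over the sample in Step 1. Indeed, the sample misses the $i$ lowest points with probability at most $e^{-iN/|\mathcal N|}$.

By Lemma 14, every gradient estimate has error at most $\epsilon'/8+L\rho=\epsilon'/4$. By Lemma 15, any output is $\epsilon$-stationary, and a call to Descend that returns has lowered $F$ by at least $11\delta$.

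Since $\mathcal N$ is $s$-separated, each evaluated point is itself an anchor of the value tree. Lemmas 13 and 14 give, for each evaluated $Z$,
$$|v(Z)-v^*(Z)|\le\delta,\qquad F(Z^+)\le v(Z)+2\delta,\tag{7}$$
$$v(Z)\le F(X)+2\delta\qquad\text{for }X\in\mathcal M\text{ with }\|X-Z\|\le s.\tag{8}$$

**The search stays within its budget.** Suppose Step 2 returns. Then $F(Y)\le\theta-9\delta$, and so $v(Z_2)\le\theta-7\delta$. By (7), each point added to $\mathcal C$ has $v^*<\theta-\delta$, whereas each sampled point has $v^*\ge\theta-\delta$. Thus at most $|\mathcal N|\log(2/\beta)/N$ points are added.

By Lemma 13(a), the product of $|\mathcal N|$ and the size of any closed neighborhood is at most $(A/s)^m=\nu^{-m}$. This also holds if $s>2\sqrt r$, since then $|\mathcal N|=1$. Hence at most $H$ points are evaluated.

**The last descent terminates.** We have $v(Z_3)\le\theta-7\delta$, so every iterate in Step 4 has $F\le\theta-5\delta$. Assign to each iterate a net point within distance $s$. The first assigned point is a neighbor of $Z_3$, and consecutive assigned points are neighbors because $\lambda\le s$.

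By induction, each assigned point was evaluated in Step 3, has $v\le\theta-3\delta$ by (8), and so belongs to $\mathcal C$. Every iterate therefore satisfies
$$F\ge v(Z_3)-2\delta\ge F(Z_3^+)-4\delta.$$
A decrease of $11\delta$ is impossible, so the method terminates with an output.

**Cost of the value tree.** An anchor of level $j$ costs $\tilde O((u_j/s)^4)$ calls. The number of these anchors is at most
$$\min\{H,(A/u_j)^m\}\le H^{1-4/m}(A/u_j)^4.$$
Summing over the logarithmically many levels gives
$$\tilde O\big(H^{1-4/m}\nu^{-4}\big)=\tilde O\big(\nu^{-(m+4)/2}\big).\tag{9}$$

**Size of the gradient tree.** Put $\Lambda=\nu^2/\epsilon\ge1$. The queries lie on two polygonal paths, of total length at most $2TM_1\lambda=\tilde O(\Lambda)$. A path of length $\Lambda'$ contains at most $1+\Lambda'/u$ points of a $u$-separated set. Since $u_j\le4\sqrt r$ in this tree, the number of anchors of level $j$ is
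$$\tilde O\big(\min\{\Lambda/u_j,\ (A/u_j)^m\}\big).\tag{10}$$
Each of them costs $\tilde O(u_j^2/\epsilon^2)$ calls.

### C.1 Online setting

Let $a=(m-2)/(m-1)$. Bound the minimum in (10) by the geometric mean with weights $a$ and $1-a$. Since $a+m(1-a)=2$, this gives $\tilde O(\Lambda^au_j^{-2})$. Together with (9), the total cost is
$$\tilde O\big(\nu^{-(m+4)/2}+\epsilon^{-2}(\nu^2/\epsilon)^a\big).$$
The stated choice of $\nu$ lies in $[\sqrt\epsilon,1]$ because $m\ge4$, and it makes both terms equal to $\epsilon^{-\alpha_m}$. The inequality for $\alpha_m$ follows from
$$(13m-20)(m+9)-13(m^2+7m-12)=6(m-4)\ge0.$$

### C.2 Finite-sum case

Let $P=\sqrt n\,\epsilon^{-2}$. A gradient anchor now costs
$$\min\{2n,\tilde O(u_j^2/\epsilon^2)\}=\tilde O(\sqrt n\,u_j/\epsilon).$$
By (9) and (10), the total cost is $\tilde O(\nu^{-(m+4)/2}+P\nu^2)$.

If $n\le\epsilon^{-2}$, then $\nu^2=P^{-4/(m+8)}\ge\epsilon$ is admissible, and both terms equal $P^{1-4/(m+8)}$. If $n>\epsilon^{-2}$, part (i) applies, and
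$$\epsilon^{-3+13/(m+9)}\le\epsilon^{-3+12/(m+8)}\le P^{1-4/(m+8)}.\qquad∎$$

## Appendix D. Necessary Lemmas for Proving Theorem 9

The notation from here on is independent of Section 3. Constants $c,C>0$ depend only on $\mathcal M$, the retraction and $\gamma$. Assume $D\ge12$, and put
$$\kappa=(D-11)/5,\qquad k=\lceil2\kappa+4\rceil,\qquad k'=D-2-k.$$
Then $k'\ge3\kappa+4$ and $k+1\le\lceil D/2\rceil$. The second inequality is checked directly for $D=12,13$, and follows from $k+1\le(2D+7)/5$ for $D\ge14$.

Fix a smooth function $\varphi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $\varphi'<0$ on $(1,2)$.

The topology of $\mathcal M$ forces several critical points, and we must hide all of them. We first move a critical point into a box. We then move it to the end of a long hidden path inside that box.

### D.1 Moving a critical point into a box

Consider the quadratic form
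$$q_0=z^2+\|y\|^2+q(v),\qquad z\in\mathbb R,\quad y\in\mathbb R^k,\quad v=(v_1,w)\in\mathbb R\times\mathbb R^{k'},$$
where $q(v)=\sum_i\pm v_i^2$ with arbitrary signs. For a large constant $Z$, use the linear coordinate $x_1=v_1+z-Z$ in place of $v_1$, and let
$$\mathcal B=\{0\le x_1\le3,\ \|y\|\le3,\ \|w\|\le3,\ |z-Z|\le5\}.$$

**Lemma 16.** *There are smooth functions $\Phi_0$ and $E$ with the following properties. The function $\Phi_0$ is defined outside the interior of $\mathcal B$. The function $E(p,\chi,w,z)$ is defined for $p\in[-1,3]$, $\chi\in[0,1]$, $w\in\mathbb R^{k'}$ and $|z-Z|\le5$.*

*(a) $\Phi_0$ has no critical point, and equals $q_0$ outside a compact set.*

*(b) Near the face $x_1=0$ of $\mathcal B$, we have $\Phi_0=z^2-E(x_1,\varphi(\|y\|),w,z)$. Near the other faces, $\Phi_0=z^2$.*

*(c) $E$ is nondecreasing in $\chi$. It vanishes if $\chi=0$, if $\|w\|\ge1$, or if $|z-Z|\ge4$.*

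*(d) The function $\Psi_*(p,\eta,w,z)=z^2-E(p,\varphi(\eta),w,z)$, with $\eta\in\mathbb R$, satisfies $\|\nabla\Psi_*\|\ge c$.*

*Proof.* For a small $\tau>0$, choose smooth functions $g_-\le g_+$ of $z$ such that:

- $g_+=z^2$ for $z\le\tau$, and $g_+'>0$ for $z>0$;
- $g_-=z^2$ for $z\le-\tau$, and $g_-'<0$ everywhere;
- $|g_\pm|\le2\tau^2$ for $z\ge-\tau$.

For a variable $W\ge0$, put $\varrho=W+\|v\|^2$ and $U=W+q(v)$. Define
$$\begin{aligned}
P&=U+g_+-\varphi(4\varrho)(g_+-g_-),\\
B&=z^2+U-\varphi(\varrho/100)\,\varphi(|z-Z|/5)\,U,\\
\Psi(W,v,z)&=\varphi(2\varrho)P+(1-\varphi(2\varrho))B.
\end{aligned}$$
Since $|U|\le\varrho$, for large $Z$ we have $\partial_zB>0$ whenever $z>0$.

*The function $\Psi(\|y\|^2,v,z)$ has no critical point.* If $\varrho\le1/2$, its gradient is that of $P$. For $\varrho>0$,
$$\|\nabla_{y,v}P\|\ge2\sqrt\varrho\,(1-16\tau^2\|\varphi'\|_\infty)>0,$$
and for $\varrho=0$ we have $\partial_zP=g_-'<0$. If $\varrho>1/2$, then $P=U+g_+$. In that case $\partial_z\Psi>0$ for $z>0$, while $\Psi=q_0$ for $z<\tau$.

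*Other choices of $W$ are allowed.* Consider the region $\varrho\le100$, $|z-Z|\le5$. There $B=z^2$, so
$$\Psi=z^2-\varphi(2\varrho)(z^2-P).$$
This is nondecreasing in $W$, because $\partial_WP\ge1$ and $z^2>P$ for $\varrho\le1$. It equals $z^2$ for $\varrho\ge1$. By the previous paragraph, at every point of this region,
$$\nabla_{v,z}\Psi\ne0\qquad\text{or}\qquad\big(0<W<1\ \text{ and }\ \partial_W\Psi\ne0\big).\tag{11}$$

Now substitute for $W$ any smooth nonnegative function such that $\nabla_yW\ne0$ wherever $0<W<1$. This creates no critical point in the region. Indeed, under the second alternative in (11), the $y$-gradient is nonzero. Otherwise $\partial_W\Psi=0$ or $W=0$. Since $\nabla W=0$ at a zero of $W$, we get $\partial_W\Psi\,\nabla W=0$, and the first alternative applies.

*Definition of $E$.* Let $E=\varphi(2\varrho)(z^2-P)$, evaluated at $W=1-\chi$ and $v=(p-z+Z,w)$. Part (c) follows at once. Where $\varrho\ge1$, we have $\partial_z\Psi_*=2z$. Elsewhere, the substitution $W=1-\varphi(\eta)$, with $\eta$ in the role of $y$, shows that $\nabla\Psi_*\ne0$. Compactness gives (d), since $\varphi$ is locally constant outside $[1,2]$.

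*Definition of $\Phi_0$.* Let $\mathcal B'$ be the box $\mathcal B$ extended to $-1\le x_1\le3$. It lies in the region above, since $\|y\|^2+\|v\|^2\le82$ on it.

For $x_1\le0$, set $\Phi_0=\Psi(W,v,z)$. Here $W=\|y\|^2$ outside $\mathcal B'$, and inside $\mathcal B'$,
$$W=\vartheta\|y\|^2+(1-\vartheta)(1-\varphi(\|y\|)),\qquad\vartheta=\varphi(3x_1+3).$$
This $W$ is an allowed substitution. For $x_1\ge0$ outside $\mathcal B$, set $\Phi_0=B$ with $W=\|y\|^2$.

The pieces agree near their common boundaries, because there either $\vartheta=1$ or $\varrho\ge1$. They also satisfy (b). The only critical point of $B$ is the origin, which has $x_1<0$, so $\Phi_0$ has none. Finally, $B-q_0$ has compact support, and $\Psi-B$ is supported in $\{\varrho\le1,\ z\ge-\tau\}$, which meets $\{x_1\le0\}$ in a compact set. This proves (a). ∎

### D.2 The hidden path

Let $\sigma>0$ be small, and set
$$K=\lceil\sigma^{-\kappa}\rceil,\qquad u=cK^{-1/(D-1)},\qquad s=\sigma u,\qquad\Lambda=Ku\ge1.$$
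We extend $\Phi_0$ into $\mathcal B$.

**The entrance.** For $0\le x_1\le1$, use
$$z^2-E\big(p(x_1),\ \varphi(\|y\|/\omega(x_1)),\ w/\omega(x_1),\ z\big),$$
where $\omega=s+(1-s)\varphi(3x_1)$, $p(0)=0$ and $p'=\Lambda^{-1}+(1-\Lambda^{-1})\varphi(3x_1)$.

**The tube.** In the $D-1$ coordinates $(x_1,y,w)$, take a self-avoiding path of length $Ku$ in a grid of mesh $Cu$. Let it start at $(1,0,0)$ in the $x_1$-direction and remain afterwards in $\{1<x_1\le2,\ \|y\|,\|w\|\le1\}$. Such a path exists if the constant in $u$ is small.

Round its corners with a fixed planar profile, and transport a normal frame along it. This gives coordinates $(t,y,w)$, with $0\le t\le K$ and $\|(y,w)\|\le20$, on an embedded tube around the path. Near $t=0$ they describe the point $(1+ut,uy,uw)$. The parametrization has derivative $O(u)$. Its inverse has first derivatives $O(1/u)$ and second derivatives $O(1/u^2)$.

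In the tube, $y$ and $w$ denote these rescaled coordinates. On the rest of $\mathcal B\cap\{x_1\ge1\}$, the function is $z^2$.

**The stages.** Draw $a_1,\dots,a_{K-1}$ and $b_1,\dots,b_K$ independently and uniformly from the unit balls of $\mathbb R^k$ and $\mathbb R^{k'}$, respectively. Put $a_0=0$ and $b_0=0$. In *stage* $i$, meaning $t\in[i-1,i]$, define
$$b(t)=b_i+\varphi(3(t-i)+4)(b_{i-1}-b_i),\qquad R(t)=3-3\varphi(3(t-i)+3),$$
and, with $\psi(t)=\varphi(2+(t-i)/\sigma)$,
$$\chi(t,y)=\psi(t)\,\varphi\Big(\frac{\|y-a_{i-1}\|-R(t)}\sigma\Big)+(1-\psi(t))\,\varphi\Big(\frac{\|y-a_i\|}\sigma\Big).\tag{12}$$
The second term is omitted for $i=K$.

In the first third of a stage, a thin channel moves from $w=b_{i-1}$ to $w=b_i$. In the second third, it widens to radius $3$ in $y$. In the *cap* $t\in[i-\sigma,i]$, it closes except for a small opening at $a_i$. Set
$$\bar\Phi=z^2-E\Big(p(1)+\frac tK,\ \chi(t,y),\ \frac{w-b(t)}\sigma,\ z\Big).$$
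All pieces join smoothly, because $\varphi$ is flat at $1$ and $2$.

**The noise.** Let $\rho_j=4(2/3)^j$ for $0\le j<J$, where $J$ is least with $1.2\rho_{J-1}\le\sigma$. Then $J\asymp\log(1/\sigma)$ and $\rho_j>\sigma/1.8$. The intervals $[1.2\rho_j,1.8\rho_j]$ cover $[\sigma,7]$.

Let $\mathcal C_j$ be a maximal $(\rho_j/10)$-separated subset of the unit ball of $\mathbb R^k$, and let $e_j(a)$ be a point of $\mathcal C_j$ nearest to $a$. For $1\le i<K$ and $e\in\mathcal C_j$, put
$$\Gamma_{ije}=\varphi(8|t-i|)\,\varphi(\|y-e\|/\rho_j)\,\varphi(\|w\|/2)\,\varphi(2|z-Z|-7).$$

A sample $\pi$ consists of independent signs $\pi_{ije}$. The sign with $e=e_j(a_i)$ has mean
$$\mu_j=\frac{c_0\sigma^2}{K\rho_j}\le\frac12,$$
and all other signs are fair. Here $c_0\le1$ is a small constant. Define
$$\Phi_\pi=\bar\Phi-\frac1{J\sigma^2}\sum_{i,j,e}\pi_{ije}\,\rho_j^2\,\Gamma_{ije},$$
where $\bar\Phi$ now denotes the whole extension of $\Phi_0$. The mean is
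$$\Phi=\bar\Phi-S,\qquad S=\frac{c_0}{KJ}\sum_{i,j}\rho_j\,\Gamma_{i,j,e_j(a_i)}.$$

**Lemma 17.** *On $\mathcal B$, every sample satisfies $|\Phi_\pi|+\|\nabla\Phi_\pi\|+\|\nabla^2\Phi_\pi\|\le C/s^2$, and the mean satisfies $\|\nabla\Phi\|\le C/s$. If $c_0$ is small enough, then*
$$\|\nabla\Phi\|\ge\frac c{\Lambda J}\qquad\text{outside}\quad\mathcal T:=\{t\ge K-\sigma,\ \|w-b_K\|\le\sigma\}.$$

*Proof.* In the original coordinates, the arguments of $E$ have first derivatives $O(1/s)$ and second derivatives $O(1/s^2)$ on the support of $E$. For each $j$, at most $C$ of the functions $\rho_j^2\Gamma_{ije}$ are nonzero at any point. Each has derivatives of order at most two bounded by $C/u^2$. Moreover,
$$\|\nabla S\|\le Cc_0/\Lambda.\tag{13}$$
This proves the upper bounds.

Outside $\mathcal B$, the lower bound follows from Lemma 16(a). Wherever the $E$-term vanishes on a neighborhood in $\mathcal B$, we have $\partial_z\Phi=2z-\partial_zS\ge1$. Three cases remain.

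*Case 1: the entrance, or the tube outside the caps.* Locally $\bar\Phi=\Psi_*(p,\eta,\tilde w,z)$. In the tube,
$$\eta=\frac{\|y-a_{i-1}\|-R(t)}\sigma,\qquad\tilde w=\frac{w-b(t)}\sigma.$$
In the entrance, $\eta=\|y\|/\omega$ and $\tilde w=w/\omega$. If $\eta<1$, then $\Psi_*$ is locally independent of $\eta$, and we discard that argument.

Each remaining argument can be changed at unit rate, with the others fixed, by moving at speed at most $C\Lambda$ in the original coordinates. This is immediate for $\eta$, $\tilde w$ and $z$. For $p$ in the tube, use
$$(\dot t,\dot y,\dot w)=K\Big(1,\ R'\frac{y-a_{i-1}}{\|y-a_{i-1}\|},\ b'\Big),$$
with $\dot y=0$ if $\eta$ was discarded. For $p$ in the entrance, use
$$(\dot x_1,\dot y,\dot w)=\frac1{p'}\Big(1,\ \frac{\omega'}\omega y,\ \frac{\omega'}\omega w\Big),$$
noting that $\|y\|,\|w\|\le2\omega$ on the support of $E$.

Lemma 16(d) now gives $\|\nabla\bar\Phi\|\ge c/\Lambda$. We fix $c_0$ so that (13) is at most half of this.

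*Case 2: cap $i<K$, with $\|y-a_i\|<\sigma$.* Here $\chi=1$ on a neighborhood. The argument of Case 1 applies with $\eta$ discarded.

*Case 3: cap $i<K$, with $\|y-a_i\|\ge\sigma$.* We may assume $\|y-a_i\|\le7$, $\|w\|\le2$ and $|z-Z|\le4$, since otherwise the $E$-term vanishes nearby. Differentiate, in tube coordinates, along $\mathbf n=(y-a_i)/\|y-a_i\|$.

The second term of (12) is nonincreasing along $\mathbf n$. The first varies in $y$ only where $\|y-a_{i-1}\|>3$, and there $\langle y-a_{i-1},\mathbf n\rangle>0$. Hence $\partial_{\mathbf n}\chi\le0$, and Lemma 16(c) gives $\partial_{\mathbf n}\bar\Phi\ge0$.

At this point, the factors of $\Gamma_{i,j,e_j(a_i)}$ involving $t$, $w$ and $z$ equal $1$. Write $e=e_j(a_i)$. The remaining factor varies only where $\|y-e\|>\rho_j\ge10\|e-a_i\|$, and there $\langle y-e,\mathbf n\rangle\ge0.9\|y-e\|$. So every term of $S$ is nonincreasing along $\mathbf n$.

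For some $j$ we have $\|y-a_i\|/\rho_j\in[1.2,1.8]$, and hence $\|y-e\|/\rho_j\in[1.1,1.9]$. On this interval $\varphi'\le-c$. Therefore $\partial_{\mathbf n}\Phi\ge c/(KJ)$, which gives $\|\nabla\Phi\|\ge c/(\Lambda J)$ in the original coordinates.

Finally, in the last cap the $E$-term vanishes near every point outside $\mathcal T$. ∎

## Appendix E. Proof of Theorem 9

When $h=0$, the direction (3) with $V=\nabla f(X)$ is $-\gamma\,\mathrm{grad}f(X)$. Assumption 2 gives
$$\|\mathcal G(X)\|\ge\tfrac12\|\mathrm{grad}f(X)\|\qquad\text{whenever }\ \gamma M_2\|\mathrm{grad}f(X)\|\le\tfrac12.\tag{14}$$

### E.1 The bound $\epsilon^{-2}$

The triples $(X,A_1,A_2)$ with $A_1$ and $A_2$ normal to $\mathcal M$ at $X$ form a manifold of dimension $2dr-D<2dr$. Its projection to pairs $(A_1,A_2)$ has measure zero. We can therefore choose $\|A_1\|,\|A_2\|\le1/2$ that are never simultaneously normal. By compactness, at each $X$ one of them has a tangent component of norm at least $c_1>0$.

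Let $f(X;\pi)=\langle\pi_1A_1+\pi_2A_2,X\rangle$. The signs $\pi_1,\pi_2$ are independent, with means $(\mu,0)$ or $(0,\mu)$, where $\mu=3\epsilon/c_1$. For small $\epsilon$, (14) shows that no point is $\epsilon$-stationary for both instances. The relative entropy per sample is $O(\epsilon^2)$, so Pinsker's inequality gives $Q\ge c\epsilon^{-2}$. This proves the theorem for $D\le11$.

### E.2 The bound for $D\ge12$

**The instance.** Take the function of Lemma 12, with disjoint charts at its critical points. At each critical point, at least $\lceil D/2\rceil\ge k+1$ of the signs agree. So in each chart the function is a constant plus $\pm q_0$, for some $q_0$ as in Appendix D.1.

Multiply the function by a large constant and rescale the charts, so that each chart contains the compact set in Lemma 16(a). Replace $q_0$ by $\Phi_\pi$ in every chart, using the same $a_i$, $b_i$ and $\pi$ in all of them. Multiply the result by $cs^2$. Extend it off $\mathcal M$ by nearest-point projection and a fixed smooth cutoff.

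By Lemma 17, the resulting samples $f(\cdot;\pi)$ belong to the class in the theorem, and $\|\mathrm{grad}f\|\le Cs$. By (14), for small $\sigma$, every point outside the copies of $\mathcal T$ satisfies
$$\|\mathcal G\|\ge\frac{cs^2}{\Lambda J}\ge\frac{c\,\sigma^{2+\kappa D/(D-1)}}J.\tag{15}$$

Let $n_0=\lfloor K^2\sigma^{-4}J^{-2}\rfloor$. Count the output as one more query, and suppose that at most $(K-1)n_0/2$ queries are made. We show that the output lies in a copy of $\mathcal T$ with probability $o(1)$ as $\sigma\to0$. We may fix the algorithm's random seed and assume that all queries lie on $\mathcal M$.

**A simulated oracle.** For $1\le i<K$, call $\{|t-i|\le1/3\}$ *zone* $i$. The simulation keeps a counter $I$, initially $1$. If $I<K$ and a query lies in zone $I$ with $\|y-a_I\|\le2\sigma$, the counter is first increased by one.

The query is then answered using the true signs, but with the second term of (12) deleted in stage $I$, and with $\chi=0$ for $t>I$. Apart from the signs, this answer depends only on $a_1,\dots,a_{I-1}$ and $b_1,\dots,b_I$.

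Call a query *lucky* if, after the counter update, $t>I+1/3$ and $\|w-b(t)\|\le\sigma$. Every other query is answered correctly, for the following reasons.

- If $I=K$ or $t<I-\sigma$, nothing has been changed near the query. This includes any query that has just increased the counter.
- If $I<K$ and $I-\sigma\le t\le I+1/3$, then $\|y-a_I\|>2\sigma$. The deleted terms vanish nearby.
- If $t>I+1/3$, then $\|w-b(t)\|>\sigma$. The $E$-term vanishes nearby.

Condition on all $a_i$, all signs, the simulated history and $b_1,\dots,b_I$. The vectors $b_{I+1},\dots,b_K$ have not been read, so they remain independent and uniform. For $t>I+1/3$, the point $b(t)$ is a convex combination of at most two of them, with one weight at least $1/2$. A query is thus lucky with conditional probability at most $(2\sigma)^{k'}$. Since $k'\ge3\kappa+4$,
$$\Pr(\text{some query is lucky})\le Kn_0(2\sigma)^{k'}=O(J^{-2}).\tag{16}$$

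**The cost of one stage.** Let $\mathcal E_i$ be the event that the counter passes from $i$ to $i+1$ at one of the first $n_0$ queries in zone $i$. Condition on everything except $a_i$ and the signs with first index $i$.

Consider the run in which the counter is never allowed to exceed $i$, stopped after $n_0$ queries in zone $i$ if it has not ended earlier. Record its queries and all the signs that they read. This record depends on $a_i$ only through the distribution of the signs with first index $i$, which are read only in zone $i$.

Let $P_a$ be the law of the record when $a_i=a$, and let $P_\circ$ be its law when those signs are fair. Let $\mathcal H_a$ be the event that some recorded query in zone $i$ has $\|y-a\|\le2\sigma$. This run agrees with the simulation until the counter would pass $i$, so $\mathcal E_i$ implies $\mathcal H_{a_i}$.

The law $P_\circ$ does not depend on $a$. Averaging over uniform $a$ gives
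$$\mathbb E_aP_\circ(\mathcal H_a)\le n_0(2\sigma)^k.$$

At scale $j$, a query reads at most one biased sign, and only if $\|y-a\|\le3\rho_j$. Reading the same sign again adds no relative entropy. The chain rule and $k\ge2$ give
$$\mathbb E_a\mathrm{KL}(P_\circ\|P_a)\le n_0\sum_j\min\{1,(3\rho_j)^k\}\,\mu_j^2\le9n_0\sum_j\rho_j^2\mu_j^2\le\frac9J.$$
By Pinsker's and Jensen's inequalities, and since $k\ge2\kappa+4$,
$$\Pr(\mathcal E_i)\le n_0(2\sigma)^k+3J^{-1/2}=O(J^{-1/2}).$$

**All stages together.** The zones are disjoint, so at most half of them receive more than $n_0$ queries. If the counter reaches $K$, at least $(K-1)/2$ of the events $\mathcal E_i$ occur. By Markov's inequality, this has probability $O(J^{-1/2})$.

An output in a copy of $\mathcal T$ is lucky unless $I=K$. Together with (16), this shows that the true run outputs such a point with probability $o(1)$. The same bound then holds for some fixed choice of the $a_i$ and $b_i$.

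Choose $\sigma$ so that the right side of (15) exceeds $\epsilon$ and is within a constant factor of it. A successful algorithm must then have $Q\ge c\,\sigma^{-(3\kappa+4)}J^{-2}$. Up to logarithmic factors, this is $\epsilon^{-\alpha}$ with
$$\alpha=\frac{3\kappa+4}{2+\kappa D/(D-1)}=3-\frac{13D-43}{D^2-D-10}.$$
Finally,
$$13(D^2-D-10)-(13D-43)(D+2)=4(D-11)>0.$$
So $\alpha>3-13/(D+2)$, and the strict inequality absorbs the logarithmic factors. ∎
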